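\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Value-Incentivized Actor-Critic Revisited:\\
A Short Regret Proof via a Single Offset Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

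\begin{document}
\maketitle

\begin{abstract}
In online reinforcement learning (RL), an agent can explore by maximizing its estimated value minus a penalty for disagreeing with the data. Yang, Dai, Xiao and Chi (2025) showed that one such rule, the value-incentivized actor-critic (VAC) method, has regret $\widetilde O(dH^2\sqrt T)$ in linear Markov decision processes (MDPs). This paper gives a short, self-contained proof of their theorem, with the same algorithm, parameters, confidence level and logarithmic factors. A deterministic argument reduces the regret to suprema of a single offset process, whose exponential moment is then bounded using Hoeffding's lemma, Jensen's inequality and one net. The proof needs no variance calculation, no Freedman or Azuma inequality, and no union bound over episodes or steps. After a change of notation, it also proves their theorem for discounted MDPs.
\end{abstract}

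\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An agent in online reinforcement learning (RL) collects its own data, so it must try uncertain actions while still earning reward. The usual way to do this with a guarantee is to act optimistically within a confidence set \citep{jin2021}. An alternative, which goes back to \citet{kumar1982}, biases the estimator itself toward hypotheses of high value. \citet{liu2023} developed this idea for function approximation under the name Maximize to Explore (MEX).

Building on MEX, \citet{yang2025} proposed the value-incentivized actor-critic (VAC) method. It selects a critic and a policy together, by maximizing the predicted value minus a multiple of an empirical Bellman penalty. Their main theorem bounds its regret over $T$ episodes by $\widetilde O(dH^2\sqrt T)$ in linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$. The update takes one line to state, but its analysis rests on five imported lemmas and four further ones, the longest of which runs two separate martingale concentration arguments. This contrast suggests a question:
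\begin{center}
{\em Does the full regret guarantee of VAC follow from one elementary probabilistic estimate?}
\end{center}

\subsection{Our contribution}

We show that it does. The argument has two parts, and together they give the theorem.
\begin{itemize}
\item {\em A deterministic reduction to one process.} We compare the iterate of VAC with a pair $(Q^\pi,\pi)$ whose Bellman residual is exactly zero. One supremum $Z_{t,h}$ then bounds both the penalty of this pair from above and the penalty of the iterate from below. Randomness enters the resulting regret bound only through $\sum_{t,h}Z_{t,h}$.

\item {\em One exponential moment.} Hoeffding's lemma integrates out the next state and leaves a Gaussian function of the residual. This function is concave on the range of the residual, so Jensen's inequality integrates out the current state and action. What remains is the squared \emph{mean} residual, which is the quantity that the linear algebra needs.

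\item {\em The guarantee at full strength.} We obtain an explicit bound for every regularization coefficient and policy radius. Substituting the parameters of \citet{yang2025} gives their Theorem~1, and the same proof gives their discounted result. The only cited result that the proof uses is Hoeffding's lemma.
\end{itemize}
The algorithm and its rate are due to \citet{yang2025}. What we contribute is the shorter derivation.

\subsection{Related work}

We review the closest analyses and record where each ingredient comes from.

\paragraph{Regret bounds for optimistic estimation.}
The only earlier proof of the theorem that we know is that of \citet{yang2025}. We keep the outline it shares with \citet{liu2023}: use the optimality of the iterate, relate the penalty to Bellman residuals, and control current residuals by past ones. The last step is formalized by the decoupling coefficient of \citet{dann2021} and the generalized eluder coefficient of \citet{zhong2022}. Our Lemma~\ref{lm:decouple} is a linear instance of it, proved with the log-determinant argument of \citet{hazan2007}. The telescoping identity for values is standard \citep{jiang2017}. More recently, \citet{lin2026} analyzed a different actor-critic method with log-linear policies in linear MDPs, which explores through Langevin Monte Carlo.

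\paragraph{Exponential moments and offset processes.}
\citet{russo2013} control the excess squared loss by a sub-Gaussian exponential supermartingale. \citet{zhang2022} and \citet{dann2021} use exponential moments of this loss to bound the expected regret of optimistic posterior sampling, and theirs are the closest precedents for Lemma~\ref{lm:offset}. Suprema with a negative quadratic offset come from \citet{rakhlin2014} and \citet{liang2015}; see \citet{ziemann2022} for a martingale version. The concavity that we use is the classical exp-concavity of the squared loss \citep{cesa2006}.

\paragraph{Policy-dependent Bellman penalties.}
The penalty of VAC has the form introduced by \citet{antos2008}. In offline RL, \citet{xie2021} use the fact that $Q^\pi$ has a small penalty for every policy $\pi$ in the class. Our choice of comparator follows theirs.

\paragraph{Paper organization and notation.}
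Section~\ref{sec:background} sets up the problem and explains where the savings come from. Section~\ref{sec:vac} recalls VAC and states the theorem, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:lemmas} and~\ref{app:episodic} contain the whole proof, and Appendix~\ref{app:discounted} treats discounted MDPs. We write $[n]=\{1,\dots,n\}$ and $\nu(u)=\int u\,d\nu$. If the function $u$ is random, it is held fixed in this integral.

\section{Background and Motivation}\label{sec:background}

\subsection{Background}

\paragraph{Episodic Markov decision processes.}
Consider a state space $\Scal$, a finite action set $\Acal$, a horizon $H$, transition kernels $P_h$, rewards $r_h:\Scal\times\Acal\to[0,1]$, and an initial distribution $\rho$. Write $P_hv(s,a)=\EE_{s'\sim P_h(\cdot|s,a)}[v(s')]$. The value functions of a policy $\pi=\{\pi_h\}_{h\in[H]}$ and the optimal value functions are determined by $V^\pi_{H+1}=V^\star_{H+1}=0$ and
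\begin{align*}
Q_h^\pi&=r_h+P_hV_{h+1}^\pi, & V_h^\pi(s)&=\EE_{a\sim\pi_h(\cdot|s)}[Q_h^\pi(s,a)],\\
Q_h^\star&=r_h+P_hV_{h+1}^\star, & V_h^\star(s)&=\max_{a\in\Acal}Q_h^\star(s,a).
\end{align*}
For a critic $f=\{f_h\}_{h\in[H]}$, put $V^\pi_{f,h}(s)=\EE_{a\sim\pi_h(\cdot|s)}[f_h(s,a)]$, with $f_{H+1}=0$ and $V^\pi_{f,H+1}=0$. The symbols $V^\pi(\rho)$, $V^\star(\rho)$ and $V_f^\pi(\rho)$ denote the averages under $\rho$ of the corresponding functions at step $1$.

\paragraph{Goal: small regret.}
In episode $t$ the agent chooses a policy $\pi_t$ from the earlier data and runs it once. Its performance is measured by
\[
\regret(T)=\sum_{t=1}^T\big(V^\star(\rho)-V^{\pi_t}(\rho)\big).
\]

\subsection{Motivation: revisiting the analysis of VAC}

The analysis needs two facts about the penalty. It must be small at a good comparator, and large wherever the Bellman residual is large. \citet[Appendix B.2.3]{yang2025} prove these facts separately. Each has its own martingale, conditional variance bound, discretization estimate and application of Freedman's inequality. Their comparator pairs $Q^\star$ with a softmax policy, so its residual is nonzero and must also be carried through the penalty.

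Both facts are cases of one statement: a regression function cannot fit the observed targets much better than their conditional mean does, and it fits worse the farther it is from that mean. We therefore work with the largest violation of this statement. Because VAC uses a penalty and imposes no confidence constraint, the violations enter the regret additively, and only their average has to be controlled. Table~\ref{tab:compare} lists the resulting changes. A net and a determinant remain in our proof, and both arguments are given in full.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Task & \citet{yang2025} & This paper\\
\hline
Stochastic processes to control & two & one\\
Concentration & two variance bounds, Freedman twice & Hoeffding's lemma and Jensen\\
Residual of the comparator & nonzero, tracked through the penalty & zero\\
Episodes and steps & union bounds & one average\\
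Summing the residuals & split by leverage, tuned ridge parameter & one completed square\\
\hline
\end{tabular}
\caption{The two proofs of the episodic regret bound.}\label{tab:compare}
\end{table}

\section{Regret of the Value-Incentivized Actor-Critic Method}\label{sec:vac}

\subsection{Algorithm}

Let $z_{i,h}=(s_{i,h},a_{i,h})$ be the state-action pair at step $h$ of episode $i$. Fix a critic class $\Qcal=\prod_h\Qcal_h$ and a policy class $\Pcal=\prod_h\Pcal_h$. The penalty at step $h$ before episode $t$ is
\begin{align}
\Lcal_{t,h}(f,\pi)={}&\sum_{i<t}\EE_{a'}\Big[\big(r_h(z_{i,h})+f_{h+1}(s_{i,h+1},a')-f_h(z_{i,h})\big)^2\Big]\notag\\
&-\inf_{g\in\Qcal_h}\sum_{i<t}\EE_{a'}\Big[\big(r_h(z_{i,h})+f_{h+1}(s_{i,h+1},a')-g(z_{i,h})\big)^2\Big],\label{eq:loss}
\end{align}
where $a'\sim\pi_{h+1}(\cdot|s_{i,h+1})$. Algorithm~\ref{alg:vac} states the method. Ties are broken by any measurable rule.

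\begin{algorithm}[ht]
\caption{VAC for episodic MDPs \citep{yang2025}}\label{alg:vac}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha>0$.
\FOR{$t=1,\dots,T$}
\STATE Choose $(f_t,\pi_t)\in\Qcal\times\Pcal$ to maximize $V_f^\pi(\rho)-\alpha\sum_{h=1}^H\Lcal_{t,h}(f,\pi)$.
\STATE Run $\pi_t$ from $s_{t,1}\sim\rho$ and record the trajectory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

We work under the three assumptions of \citet{yang2025}.

\begin{assumption}[linear MDP, \citealp{jin2020}]\label{as:mdp}
For each $h\in[H]$, we have $r_h=\phi_h^\top\zeta_h$ and $P_h(\cdot|s,a)=\phi_h(s,a)^\top\mu_h(\cdot)$. The known features $\phi_h(s,a)\in\RR^d$ satisfy $\norm{\phi_h(s,a)}_2\le1$. The unknown vector $\zeta_h$ and the unknown vector $\mu_h$ of signed measures satisfy $\norm{\zeta_h}_2\le\sqrt d$ and $\norm{\mu_h(\Scal)}_2\le\sqrt d$.
\end{assumption}

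The size of a signed measure is understood as its total variation, so that $\|\int v\,d\mu_h\|_2\le\sqrt d\,\|v\|_\infty$. We use the bound on $\mu_h$ only through this inequality, which is also how \citet[Appendix B.2.1]{yang2025} use it.

\begin{assumption}[linear critics]\label{as:critic}
The class $\Qcal_h$ consists of the functions $\phi_h^\top\theta$ with $\norm{\theta}_2\le(H+1-h)\sqrt d$ and $\|\phi_h^\top\theta\|_\infty\le H+1-h$.
\end{assumption}

\begin{assumption}[log-linear policies]\label{as:policy}
For some $B>0$, the class $\Pcal_h$ consists of the policies $\pi_\omega(a|s)\propto\exp(\phi_h(s,a)^\top\omega)$ with $\norm{\omega}_2\le BH\sqrt d$.
\end{assumption}

Part (b) of the next theorem is Theorem~1 of \citet{yang2025}, with an explicit constant that we have not optimized.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mdp}--\ref{as:policy} hold, fix $\delta\in(0,1)$, and run Algorithm~\ref{alg:vac}.
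\begin{itemize}
\item[(a)] For any $\alpha,B>0$, put $\iota=\log\big(10^4T^3(1+BH)\big)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\regret(T)\le\frac{HT\log|\Acal|}{B}+\frac{dH}{2\alpha}\log\Big(1+\frac Td\Big)+9\alpha H^3T\Big(d\iota+\log\frac1\delta\Big).
\end{equation}
\item[(b)] Let $T,|\Acal|\ge2$, and set
\[
L_1=\log\frac{T\log|\Acal|}{\delta},\qquad L_2=\log\Big(1+\frac{T^{3/2}}d\Big),\qquad B=\frac{T\log|\Acal|}{dH},\qquad\alpha=\sqrt{\frac{L_2}{H^2TL_1}}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:tuned}
\regret(T)\le400\,dH^2\sqrt{TL_1L_2}.
\end{equation}
\end{itemize}
\end{theorem}

The condition $T,|\Acal|\ge2$ ensures that $L_1>0$, so that $\alpha$ is defined. The excluded cases are trivial. If $|\Acal|=1$, the regret is zero. If $T=1$, it is at most $H$, which is of the order in \eqref{eq:tuned} whenever $L_1$ is bounded below by a positive constant. Part (a) also shows that the smaller radius $B=\sqrt T\log|\Acal|/(dH)$ already gives regret $\widetilde O(dH^2\sqrt T)$.

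\paragraph{Extension to the discounted setting.}
With $H=1/(1-\gamma)$, inequality \eqref{eq:general} holds for the discounted version of VAC as well. It yields the $\widetilde O(d\sqrt T/(1-\gamma)^2)$ bound of \citet{yang2025}, again with their parameters and logarithms; see Appendix~\ref{app:discounted}.

\section{Conclusion}\label{sec:conclusion}

The regret guarantee of VAC in linear MDPs follows from one exponential moment bound and one determinant inequality. The saving comes from treating the comparator and the iterate with the same offset process, and from estimating only the mean residuals that the regret depends on. We have not addressed general function approximation or the cost of computing the maximizer. It would be interesting to know whether a variance-weighted penalty admits an equally short analysis with a better dependence on $H$.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

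Two textbook facts are needed.

\begin{lemma}[Hoeffding's lemma, \citealp{hoeffding1963}]\label{lm:hoeffding}
If $W$ has mean zero and takes values in an interval of length $b$, then $\EE e^{\lambda W}\le e^{\lambda^2b^2/8}$ for all $\lambda\in\RR$.
\end{lemma}

\begin{lemma}[nets]\label{lm:net}
Every subset of a Euclidean ball of radius $R$ in $\RR^d$ contains an $\epsilon$-net of itself with at most $(1+2R/\epsilon)^d$ points.
\end{lemma}
\begin{proof}
A maximal $\epsilon$-separated subset is a net. The open balls of radius $\epsilon/2$ around its points are disjoint and lie in a ball of radius $R+\epsilon/2$. Now compare volumes.
\end{proof}

\section{Proofs for Episodic MDPs}\label{app:episodic}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation and preparation.}
Since $r_h+P_hv=\phi_h^\top(\zeta_h+\int v\,d\mu_h)$, this function has sup norm at most $1+\norm v_\infty$ and a coefficient vector of norm at most $(1+\norm v_\infty)\sqrt d$. Hence
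\begin{equation}\label{eq:closed}
\norm v_\infty\le H-h\quad\Longrightarrow\quad r_h+P_hv\in\Qcal_h.
\end{equation}
In particular, $Q^\star$ and every $Q^\pi$ belong to $\Qcal$. Define
\[
\Ucal_h=\{g-g':g,g'\in\Qcal_h\},\qquad\Vcal_h=\{V^\pi_{f,h+1}:f\in\Qcal,\ \pi\in\Pcal\}.
\]
Each $u\in\Ucal_h$ satisfies $\norm u_\infty\le2H$ and has the form $\phi_h^\top w$ with $\norm w_2\le2H\sqrt d$. Each $v\in\Vcal_h$ satisfies $\norm v_\infty\le H-h$.

Let $\Fcal_{i-1}$ be the history before episode $i$. Let $\nu_{i,h}$ be the law of the state-action pair at step $h$ under $\pi_i$, which is the law of $z_{i,h}$ given $\Fcal_{i-1}$. The transition noise, the excess squared loss and the supremum of the offset process are
\begin{align}
\varepsilon_{i,h}(v)&=v(s_{i,h+1})-P_hv(z_{i,h}),\notag\\
X_{i,h}(u,v)&=u(z_{i,h})^2-2u(z_{i,h})\,\varepsilon_{i,h}(v),\notag\\
Z_{t,h}&=\sup_{u\in\Ucal_h,\,v\in\Vcal_h}\ \sum_{i<t}\Big[\tfrac12\nu_{i,h}(u)^2-X_{i,h}(u,v)\Big].\label{eq:Z}
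\end{align}
We use one probabilistic lemma and one deterministic lemma. Both are proved in Appendix~\ref{app:key}.

\begin{lemma}[exponential moment]\label{lm:offset}
For all $t\in[T]$ and $h\in[H]$, we have $\EE\exp\big(Z_{t,h}/(4H^2)\big)\le e^{d\iota}$.
\end{lemma}

\begin{lemma}[decoupling]\label{lm:decouple}
If $x_t,w_t\in\RR^d$ satisfy $\norm{x_t}_2\le1$ and $\norm{w_t}_2\le R$ for all $t\in[T]$, then for every $\alpha>0$,
\[
\sum_{t=1}^T\Big[x_t^\top w_t-\frac\alpha2\sum_{i<t}(x_i^\top w_t)^2\Big]\le\alpha R^2T+\frac d{2\alpha}\log\Big(1+\frac Td\Big).
\]
\end{lemma}

\paragraph{Step 1: bounding the penalty from both sides.}
Fix $(f,\pi)\in\Qcal\times\Pcal$, and put $v=V^\pi_{f,h+1}$ and $m=r_h+P_hv$. By \eqref{eq:closed}, $m\in\Qcal_h$. For any $g\in\Qcal_h$, expanding the square around $m(z_{i,h})$ gives
\[
\EE_{a'}\Big[\big(r_h(z_{i,h})+f_{h+1}(s_{i,h+1},a')-g(z_{i,h})\big)^2\Big]=X_{i,h}(g-m,v)+c_i,
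\]
where $c_i$ is the value of the left side at $g=m$. The terms $c_i$ cancel in \eqref{eq:loss}, so
\begin{equation}\label{eq:identity}
\Lcal_{t,h}(f,\pi)=\sum_{i<t}X_{i,h}(f_h-m,v)+\sup_{g\in\Qcal_h}\sum_{i<t}\big[-X_{i,h}(g-m,v)\big].
\end{equation}
The supremum in \eqref{eq:identity} is at least $0$, by taking $g=m$. It is at most $Z_{t,h}$, by \eqref{eq:Z}. For $f=Q^\pi$ we have $f_h=m$, so the first sum vanishes. For the iterate $(f_t,\pi_t)$, the function $f_h-m$ is the Bellman residual
\[
e_{t,h}=f_{t,h}-r_h-P_hV^{\pi_t}_{f_t,h+1}\in\Ucal_h,
\]
and \eqref{eq:Z} bounds the first sum from below. Thus, for every $\pi\in\Pcal$,
\begin{equation}\label{eq:twosided}
\Lcal_{t,h}(Q^\pi,\pi)\le Z_{t,h},\qquad\Lcal_{t,h}(f_t,\pi_t)\ge\frac12\sum_{i<t}\nu_{i,h}(e_{t,h})^2-Z_{t,h}.
\end{equation}

\paragraph{Step 2: competing with any policy in $\Pcal$.}
Along a trajectory of $\pi_t$, the expectation of $f_{t,h}(s_h,a_h)-r_h(s_h,a_h)-f_{t,h+1}(s_{h+1},a_{h+1})$ is $\nu_{t,h}(e_{t,h})$. Summing over $h$ gives
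\begin{equation}\label{eq:telescope}
V^{\pi_t}_{f_t}(\rho)-V^{\pi_t}(\rho)=\sum_{h=1}^H\nu_{t,h}(e_{t,h}).
\end{equation}
For $\pi\in\Pcal$, the pair $(Q^\pi,\pi)$ is a candidate in Algorithm~\ref{alg:vac}, and its predicted value is $V^\pi(\rho)$. The optimality of $(f_t,\pi_t)$ therefore gives
\[
V^\pi(\rho)-V^{\pi_t}_{f_t}(\rho)\le\alpha\sum_{h=1}^H\big[\Lcal_{t,h}(Q^\pi,\pi)-\Lcal_{t,h}(f_t,\pi_t)\big].
\]
Adding \eqref{eq:telescope} and inserting \eqref{eq:twosided}, we obtain
\[
V^\pi(\rho)-V^{\pi_t}(\rho)\le\sum_{h=1}^H\Big[\nu_{t,h}(e_{t,h})-\frac\alpha2\sum_{i<t}\nu_{i,h}(e_{t,h})^2+2\alpha Z_{t,h}\Big].
\]
For each $h$, write $e_{t,h}=\phi_h^\top w_t$ and $x_i=\nu_{i,h}(\phi_h)$, so that $\nu_{i,h}(e_{t,h})=x_i^\top w_t$. Sum over $t$ and apply Lemma~\ref{lm:decouple} with $R=2H\sqrt d$. On every sample path and for every $\pi\in\Pcal$,
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^T\big(V^\pi(\rho)-V^{\pi_t}(\rho)\big)\le4\alpha dH^3T+\frac{dH}{2\alpha}\log\Big(1+\frac Td\Big)+2\alpha\sum_{t,h}Z_{t,h}.
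\end{equation}

\paragraph{Step 3: proving part (a).}
Take $\pi_h(a|s)\propto\exp(BQ_h^\star(s,a))$, which lies in $\Pcal_h$ because $Q_h^\star\in\Qcal_h$. Its normalizing constant is at least $\exp(BV_h^\star(s))$, so $V_h^\star(s)-Q_h^\star(s,a)\le B^{-1}\log(1/\pi_h(a|s))$. Since the entropy of $\pi_h(\cdot|s)$ is at most $\log|\Acal|$,
\begin{align*}
V_h^\star(s)-V_h^\pi(s)&=\EE_{a\sim\pi_h(\cdot|s)}\Big[V_h^\star(s)-Q_h^\star(s,a)+P_h(V_{h+1}^\star-V_{h+1}^\pi)(s,a)\Big]\\
&\le\frac{\log|\Acal|}B+\norm{V_{h+1}^\star-V_{h+1}^\pi}_\infty.
\end{align*}
Iterating over $h$ gives
\begin{equation}\label{eq:softmax}
V^\star(\rho)-V^\pi(\rho)\le\frac{H\log|\Acal|}{B}.
\end{equation}
Next let $\bar Z=\frac1{TH}\sum_{t,h}Z_{t,h}$. By Lemma~\ref{lm:offset} and the convexity of the exponential, $\EE\exp(\bar Z/(4H^2))\le e^{d\iota}$. By Markov's inequality, with probability at least $1-\delta$,
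\begin{equation}\label{eq:markov}
\sum_{t,h}Z_{t,h}\le4H^3T\Big(d\iota+\log\frac1\delta\Big).
\end{equation}
Combining \eqref{eq:pathwise}, \eqref{eq:softmax} and \eqref{eq:markov}, and using $\iota\ge4$, proves \eqref{eq:general}.

\paragraph{Step 4: substituting the parameters of part (b).}
Put $G=dH^2\sqrt{TL_1L_2}$ and $M=T\log|\Acal|\ge2\log2$. Then $L_1\ge0.3$. The only property of $L_2$ that we use is $L_2\ge\log(1+T/d)$.

If $T<d$, then $L_2\ge T/(2d)$, and so $\regret(T)\le HT\le3G$.

If $T\ge d$, then $TL_1L_2\ge1/4$, so the first term of \eqref{eq:general} is $dH^2\le2G$. The second term is at most $G/2$. For the third, $T\le1.5M$ and $1+BH\le2M$ give $\iota\le12+4\log M$. Hence $\iota+\log(1/\delta)\le12+4L_1\le44L_1$, and the third term is at most $396\,\alpha dH^3TL_1=396\,G$. The three terms sum to at most $400\,G$. \qed

\subsection{Proof of key lemmas}\label{app:key}

\subsubsection{Proof of Lemma~\ref{lm:offset}}

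Fix $h$ and drop it from $z_{i,h}$, $\nu_{i,h}$, $\varepsilon_{i,h}$ and $X_{i,h}$. Let $Y_i(u,v)=\frac12\nu_i(u)^2-X_i(u,v)$ be the summand in \eqref{eq:Z}.

\paragraph{Step 1: a fixed pair $(u,v)$.}
Given $\Fcal_{i-1}$ and $z_i$, the noise $\varepsilon_i(v)$ has mean zero and lies in an interval of length $2H$. Lemma~\ref{lm:hoeffding} with $\lambda=u(z_i)/(2H^2)$ gives
\[
\EE\Big[e^{-X_i(u,v)/(4H^2)}\,\Big|\,\Fcal_{i-1},z_i\Big]\le\exp\Big(-\frac{u(z_i)^2}{4H^2}+\frac{u(z_i)^2}{8H^2}\Big)=\psi(u(z_i)),\qquad\psi(y)\coloneqq e^{-y^2/(8H^2)}.
\]
The second derivative of $\psi$ has the sign of $y^2-4H^2$. So $\psi$ is concave on $[-2H,2H]$, which contains the range of $u$. By Jensen's inequality, $\EE[\psi(u(z_i))\mid\Fcal_{i-1}]\le\psi(\nu_i(u))$. Dividing by the $\Fcal_{i-1}$-measurable quantity $\psi(\nu_i(u))$ shows that $\EE[e^{Y_i(u,v)/(4H^2)}\mid\Fcal_{i-1}]\le1$. By the tower property,
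\begin{equation}\label{eq:fixed}
\EE\exp\Big(\frac1{4H^2}\sum_{i<t}Y_i(u,v)\Big)\le1.
\end{equation}

\paragraph{Step 2: the supremum.}
A pair in $\Ucal_h\times\Vcal_h$ is described by three vectors:
\[
u=\phi_h^\top w,\qquad v(s)=\sum_a\pi_\omega(a|s)\,\phi_{h+1}(s,a)^\top\theta.
\]
Here $w$, $\theta$ and $\omega$ range over subsets of balls of radii $2H\sqrt d$, $H\sqrt d$ and $BH\sqrt d$. (For $h=H$ we have $v=0$, and only $w$ is needed.) In sup norm, $u$ is $1$-Lipschitz in $w$ and $v$ is $1$-Lipschitz in $\theta$. Moreover, $v$ is $H$-Lipschitz in $\omega$: its derivative along a unit vector $\xi$ is the covariance of $\phi_{h+1}^\top\xi\in[-1,1]$ and $\phi_{h+1}^\top\theta\in[-H,H]$ under $\pi_\omega(\cdot|s)$.

Let $\epsilon=H\sqrt d/T$, and apply Lemma~\ref{lm:net} to the three parameter sets with accuracies $\epsilon$, $\epsilon/2$ and $\epsilon/(2H)$. This gives a deterministic set $\mathcal N\subset\Ucal_h\times\Vcal_h$ with
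\[
|\mathcal N|\le(1+4T)^{2d}(1+4BHT)^d,
\]
such that every pair $(u,v)$ is within $\epsilon$ of a member of $\mathcal N$, in sup norm in both coordinates.

Under this rounding, $\nu_i(u)$ and $u(z_i)$ move by at most $\epsilon$, and $\varepsilon_i(v)$ moves by at most $2\epsilon$. All three are bounded by $2H$ in absolute value. Therefore
\[
Y_i(u,v)=\tfrac12\nu_i(u)^2-u(z_i)^2+2u(z_i)\varepsilon_i(v)
\]
moves by at most $(2+4+12)H\epsilon$, and $\sum_{i<t}Y_i$ moves by at most $18H\epsilon T\le18H^2d$. This continuity also shows that $Z_{t,h}$ is measurable. Bounding the maximum over $\mathcal N$ by a sum and using \eqref{eq:fixed}, we conclude that
\[
\EE\exp\Big(\frac{Z_{t,h}}{4H^2}\Big)\le e^{9d/2}|\mathcal N|\le\big(91\cdot25T^2\cdot4T(1+BH)\big)^d\le e^{d\iota}.
\]
\qed

\subsubsection{Proof of Lemma~\ref{lm:decouple}}

Let $\Lambda_t=I_d+\sum_{i\le t}x_ix_i^\top$. Expanding $\|\alpha\Lambda_t^{1/2}w_t-\Lambda_t^{-1/2}x_t\|_2^2\ge0$ and using $\norm{w_t}_2^2+(x_t^\top w_t)^2\le2R^2$, we get
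\[
x_t^\top w_t\le\frac\alpha2w_t^\top\Lambda_tw_t+\frac1{2\alpha}x_t^\top\Lambda_t^{-1}x_t\le\alpha R^2+\frac\alpha2\sum_{i<t}(x_i^\top w_t)^2+\frac1{2\alpha}x_t^\top\Lambda_t^{-1}x_t.
\]
Since $\Lambda_{t-1}=\Lambda_t-x_tx_t^\top$, we have
\[
x_t^\top\Lambda_t^{-1}x_t=1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\le\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.
\]
The right side sums over $t$ to $\log\det\Lambda_T$. By the AM--GM inequality, this is at most $d\log(\operatorname{tr}(\Lambda_T)/d)\le d\log(1+T/d)$. \qed

\section{Extension to Discounted MDPs}\label{app:discounted}

\paragraph{Setting and algorithm.}
Following \citet[Appendix C]{yang2025}, consider a stationary linear MDP $(r,P,\phi)$ with discount factor $\gamma\in[0,1)$, normalized as in Assumption~\ref{as:mdp}. Put $H=1/(1-\gamma)$, which need not be an integer. The classes $\Qcal$ and $\Pcal$ are those of Assumptions~\ref{as:critic} and~\ref{as:policy} at $h=1$.

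In round $t$, the algorithm maximizes $(1-\gamma)V_f^\pi(\rho)-\alpha\Lcal_t(f,\pi)$. Here $\Lcal_t$ is \eqref{eq:loss} with $f_h=f$ and $f_{h+1}=\gamma f$, evaluated on the transitions $(z_i,s_i')_{i<t}$. It then observes $z_t\sim\nu_t$ and $s_t'\sim P(\cdot|z_t)$, where $\nu_t$ is the normalized discounted state-action occupancy measure of $\pi_t$.

\begin{theorem}[discounted MDPs]
In this setting Theorem~\ref{thm:main}(a) holds as stated. Theorem~\ref{thm:main}(b) holds with $L_2=\log(1+H^2T^{3/2}/d)$, which is the choice of \citet{yang2025}.
\end{theorem}

\begin{proof}
Drop the index $h$ in Appendix~\ref{app:episodic} and take $\Vcal=\{\gamma V_f^\pi:f\in\Qcal,\pi\in\Pcal\}$. These functions, as well as $\gamma V^\pi$ and $\gamma V^\star$, are bounded by $\gamma H=H-1$. So \eqref{eq:closed} applies with $h=1$, and the proofs of \eqref{eq:twosided} and Lemma~\ref{lm:offset} are unchanged.

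Multiplied by $H$, the objective is $V_f^\pi(\rho)-\alpha H\Lcal_t(f,\pi)$. With $e_t=f_t-r-\gamma PV_{f_t}^{\pi_t}$, telescoping along a trajectory of $\pi_t$ gives
\[
V_{f_t}^{\pi_t}(\rho)-V^{\pi_t}(\rho)=\EE_{\pi_t}\sum_{k\ge0}\gamma^ke_t(s_k,a_k)=H\nu_t(e_t).
\]
Thus every sum over $h$ in Step 2 becomes a factor $H$, and \eqref{eq:pathwise} holds with $H\sum_tZ_t$ in place of $\sum_{t,h}Z_{t,h}$. The same is true of \eqref{eq:markov}, on taking $\bar Z=\frac1T\sum_tZ_t$.

For the softmax policy of Step 3, the recursion reads $\norm{V^\star-V^\pi}_\infty\le B^{-1}\log|\Acal|+\gamma\norm{V^\star-V^\pi}_\infty$, which gives \eqref{eq:softmax}. This proves part (a). Step 4 applies because $L_2\ge\log(1+T/d)$, and it gives part (b).
\end{proof}

\end{document}
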